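# A Short Proof of the Margin Bound for Perceptron Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Bennett, Cristianini, Shawe-Taylor and Wu bounds the generalization error of a perceptron decision tree by the number of its decision nodes and the margins at those nodes. Its proof rests on a double sample, the fat-shattering dimension and estimates of covering numbers. We give a self-contained proof that uses only Markov's inequality and the formula for the Gaussian density. It applies simultaneously to every tree that fits the sample, whatever its shape and margins. The resulting bound has smaller constants than the original, and one logarithmic factor fewer in both the margin term and the size term.

**Key Words:** Decision Trees, Perceptron, Margin, Generalization Bounds, PAC-Bayesian Analysis.

**Running Head:** A Short Proof of a Margin Bound

## 1 Introduction

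Perceptron Decision Trees (PDTs) classify a point by passing it through a sequence of hyperplane tests. Bennett, Cristianini, Shawe-Taylor and Wu [5], building on [17], showed that such a tree generalizes well, in any dimension, if its hyperplanes stay far from the training points. The same type of analysis has been applied to decision graphs [15], threshold decision lists [2] and fixed Boolean combinations of classifiers [3]. It replaces each hyperplane by an element of a finite cover built on a double sample, and then counts the possibilities.

In this paper we prove the theorem of [5] without a double sample or a cover. If a tree fits the data with large margins, then so do many perturbations of it. If it also has a large error, these perturbed trees are often wrong or undecided on new points. Markov's inequality shows that trees which succeed on the whole sample, and yet often fail on new points, have very small Gaussian measure. Comparing the two estimates gives the bound.

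The approach comes from the PAC-Bayesian analysis of a single hyperplane [8, 9, 12, 6], although no PAC-Bayesian theorem is invoked. Section 2 fixes the definitions, Section 3 contains the entire proof, and Section 4 compares it with earlier arguments and records what it borrows from them.

## 2 Perceptron Decision Trees

It is convenient to separate the discrete part of a tree from its weights. As in [5], internal vertices are called *nodes*.

**Definition 2.1** *An* architecture *$A$ is a finite rooted binary tree in which every node has a left and a right child, and every leaf carries a label in $\{0,1\}$. Let its nodes be numbered $1,\dots,K$, where $K=K(A)$. A* Perceptron Decision Tree *is a pair $(A,u)$, where $u=(u_1,\dots,u_K)$ is a list of affine functions on $\mathbb R^n$.*

An input $x$ starts at the root. At node $i$ it moves right if $u_i(x)>0$, and left otherwise. The nodes it visits form its *path*, and the output is the label of the leaf where it stops.

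Let $P$ be a distribution on $\mathbb R^n\times\{0,1\}$ whose inputs lie in a ball of radius $R$. Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be drawn from $P^m$, and let $0<\delta<1$. The generalization error of a tree $T$ is $\mathrm{er}(T)=P\{T(x)\ne y\}$.

**Definition 2.2** *Let $T=(A,f)$, where $f_i(x)=\langle w_i,x\rangle+\theta_i$ and $\|w_i\|=1$. We say that $T$* fits $S$ with margins *$\gamma_1,\dots,\gamma_K>0$ if, for every $j$, we have $T(x_j)=y_j$ and $|f_i(x_j)|\ge\gamma_i$ at each node $i$ on the path of $x_j$. We write*

$$D'=\sum_{i=1}^K\frac1{\gamma_i^2}.$$

The margin at a node thus constrains only the examples that reach it, and the thresholds $\theta_i$ are unrestricted. Homogeneous perceptrons on inputs with an added constant coordinate are a special case.

## 3 Analysis of the Generalization Error

Theorem 3.10 of [5] states that, with probability greater than $1-\delta$, a tree with $K$ nodes that fits $S$ with margins $\gamma_i$ satisfies

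$$\mathrm{er}(T)<\frac2m\left(65R^2D'\log(4em)\log(4m)+\log\frac{(4m)^{K+1}\binom{2K}{K}}{(K+1)\delta}\right),\tag{1}$$

with logarithms to base 2. We will obtain this from a sharper inequality.

Translating and rescaling the inputs does not change $R^2D'$, so we assume that they lie in the unit ball about the origin. We identify an affine function with its coefficient vector $(w,\theta)$, so that a list $u$ is a point of $\mathbb R^{K(n+1)}$. In any dimension, $\mu$ denotes the standard Gaussian measure and $\varphi$ its density. We begin with two classical facts.

**Lemma 3.1**

*(a) A standard normal variable $\xi$ satisfies $\Pr\{|\xi|\ge t\}\le e^{-t^2/2}$ for $t\ge0$.*

*(b) If $G$ is measurable and $G=-G$, then $\mu(a+G)\ge e^{-\|a\|^2/2}\mu(G)$ for every vector $a$.*

**Proof:** We have $\varphi(a+g)=e^{-\|a\|^2/2}e^{-\langle a,g\rangle}\varphi(g)$. For (a), take $a=t$, integrate over $g\ge0$, where $e^{-tg}\le1$, and double the result. For (b), integrate over $G$ and use $e^{-\langle a,g\rangle}\ge1-\langle a,g\rangle$. The linear term integrates to zero by symmetry. $\square$

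We next introduce a stricter notion of correct classification. It uses the same threshold for all nodes of all trees,

$$s=\sqrt{8\ln(2m)}.$$

**Definition 3.2** *A tree $(A,u)$ is* sure *of an example $(x,y)$ if it outputs $y$ on $x$ and $|u_i(x)|\ge s$ at each node $i$ on the path of $x$. Let $q(A,u)$ be the probability that it is not sure of an example drawn from $P$. Let $V_A$ be the set of $u$ for which $(A,u)$ is sure of every example in $S$.*

Being sure is a Borel condition on $(u,x,y)$, so the nonnegative integrals below may be taken in any order. The next lemma is the only place where the randomness of $S$ is used.

**Lemma 3.3** *With probability greater than $1-\delta$, every architecture $A$ satisfies*

$$Z_A:=\int_{V_A}e^{m\,q(A,u)}\,d\mu(u)\le\frac{3^{2K(A)+1}}{\delta}.$$

**Proof:** A fixed $u$ belongs to $V_A$ with probability $(1-q(A,u))^m\le e^{-m\,q(A,u)}$. Hence $E\,Z_A\le1$.

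Grow a random tree from the root by making each new vertex a node, a leaf labeled 0 or a leaf labeled 1, each with probability $1/3$. Since $A$ has $2K(A)+1$ vertices, it is produced with probability $3^{-(2K(A)+1)}$, so these numbers sum to at most 1. Therefore $\sum_A3^{-(2K(A)+1)}Z_A$ has expectation at most 1. By Markov's inequality it exceeds $1/\delta$ with probability less than $\delta$. $\square$

It remains to show that a tree with large margins and large error makes $Z_A$ large.

**Theorem 3.4** *With probability greater than $1-\delta$, the following holds for all $K$ and all $\gamma_1,\dots,\gamma_K>0$. Every perceptron decision tree $T$ with $K$ nodes that fits $S$ with margins $\gamma_1,\dots,\gamma_K$ satisfies*

$$\mathrm{er}(T)<\frac1m\left(32R^2D'\ln(2m)+3(K+1)+\ln\frac1\delta\right).\tag{2}$$

*In particular, it satisfies (1).*

**Proof:** Fix a sample for which the conclusion of Lemma 3.3 holds, and let $T=(A,f)$ fit it with margins $\gamma_i$. We may assume $K\le m$, since otherwise (2) is trivial. We may also assume $|\theta_i|\le1$ for all $i$. Indeed, a node with $|\theta_i|>1$ sends the whole ball to one child, and replacing it by that child's subtree preserves the classifier and the remaining margins while reducing $K$ and $D'$.

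Put $a_i=2sf_i/\gamma_i$. The tree $(A,a)$ has the same paths as $T$, and $|a_i(x_j)|\ge2s$ along the path of each $x_j$. Since $\|f_i\|^2=1+\theta_i^2\le2$,

$$\|a\|^2/2\le4s^2D'=32D'\ln(2m).$$

Call a perturbation $g=(g_1,\dots,g_K)$ *small at $x$* if $|g_i(x)|<s$ for all $i$. Adding or subtracting such a $g$ cannot change the path of $x$ if all node values on that path have absolute value at least $s$. Applying this first to $(A,a)$ and then to $(A,a+g)$ gives:

(i) If $g$ is small at $x_j$, then $(A,a+g)$ is sure of $(x_j,y_j)$.

(ii) If $g$ is small at $x$ and $(A,a+g)$ is sure of $(x,y)$, then $T(x)=y$.

Now draw $g$ from $\mu$. For fixed $x$ in the ball, each $g_i(x)$ is a centered normal variable of variance $\|x\|^2+1\le2$. By Lemma 3.1(a), $g$ fails to be small at $x$ with probability at most $Ke^{-s^2/4}=K/(4m^2)\le1/(4m)$. Hence

$$N(g)=\#\{j: g\text{ is not small at }x_j\}+m\,P\{(x,y): g\text{ is not small at }x\}$$

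has mean at most $1/2$. The set $G=\{g:N(g)<1\}$ satisfies $G=-G$, and $\mu(G)\ge1/2$ by Markov's inequality.

Let $g\in G$. The first term of $N(g)$ is zero, so $a+g\in V_A$ by (i). The second is less than 1, so $m\,q(A,a+g)\ge m\,\mathrm{er}(T)-1$ by (ii). Restricting the integral $Z_A$ to $a+G$ and using Lemma 3.1(b), we get

$$\frac{3^{2K+1}}\delta\ \ge\ Z_A\ \ge\ \mu(a+G)\,e^{m\,\mathrm{er}(T)-1}\ \ge\ \frac12\,e^{-\|a\|^2/2}\,e^{m\,\mathrm{er}(T)-1}.$$

Taking logarithms,

$$m\,\mathrm{er}(T)\le32D'\ln(2m)+K\ln9+\ln(6e)+\ln\frac1\delta.\tag{3}$$

Since $R=1$ and both $\ln9$ and $\ln(6e)$ are less than 3, this proves (2).

Finally, (1) follows term by term, because $32\ln(2m)\le130\log(4em)\log(4m)$, $\ 3\le2\log(4m)$, $\ \ln(1/\delta)\le2\log(1/\delta)$ and $\binom{2K}{K}\ge K+1$. $\square$

The result is unaffected by two possible changes of convention. If the logarithms in (1) are read as natural, the last comparison still holds for $m\ge2$, and (1) is trivial for $m=1$. If a node reached by no example is assigned an infinite margin, let its $\gamma_i$ tend to infinity in (3).

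## 4 Comparison with Earlier Proofs

### 4.1 Proofs by covering numbers

The proof in [5] imports the fat-shattering bound for hyperplanes [4], the covering lemma of Alon *et al.* [1], the symmetrization lemma and the enumeration of binary trees. It joins them by a permutation argument and a union bound over the fat-shattering dimensions of all the nodes.

The simplest earlier treatment of such classifiers that we know is Anthony's [2, 3]. For linear nodes it can use Zhang's covering bound [18] in place of the fat-shattering dimension, which already saves a logarithm in the margin term. That route still needs symmetrization, the permutation argument, the covering theorem, and a further union bound if the margins are to depend on the data.

The proof in Section 3 has none of these four steps. Lemma 3.3 relates the sample directly to $P$, and Lemma 3.1(b) does the work of the covering theorem. Uniformity in the margins is automatic, because the event of Lemma 3.3 does not mention them. They enter only through the vector $a$, which is chosen after the sample is fixed.

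### 4.2 PAC-Bayesian proofs

The ingredients of our argument have the following sources.

- Lemma 3.3 is a form of McAllester's argument for consistent classifiers [11]. Weighting a tree by the length of its description goes back to Quinlan and Rivest [16].
- Herbrich and Graepel [8] related the margin of a hyperplane to the volume of the consistent hyperplanes around it, obtaining a bound that depends on the dimension.
- Gaussian perturbation of a rescaled weight vector is due to Langford and Shawe-Taylor [9], and was developed by McAllester [12].
- Neyshabur *et al.* [14] restrict to a set of harmless perturbations of probability at least one half. Nagarajan and Kolter [13] count an input as a failure when a condition on the internal values of a network is violated, much as in Definition 3.2.
- Lemma 3.1(b) is the shift inequality familiar from the proof of the dual Sudakov inequality [10].

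The closest argument is that of Biggs and Guedj [6], who give a short proof of a bound of the same order as (2) for a single hyperplane. Their perturbed classifiers have nonzero training loss, so they use a PAC-Bayesian theorem in relative entropy form, followed by a lemma that inverts the relative entropy.

Two choices let us treat whole trees and dispense with those tools. Definition 3.2 looks only along the path of the input, so no induction over the tree is needed. The set $G$ is symmetric and contains only perturbations that succeed on the *entire* sample, so the inequality $(1-q)^m\le e^{-mq}$ suffices.

## 5 Conclusions

The margin bound for perceptron decision trees follows from two applications of Markov's inequality and a translation of the Gaussian measure. The proof uses the tree structure only through the stability of a path under small perturbations and through the weights assigned to architectures. For instance, with $c$ class labels it suffices to replace $1/3$ by $1/(c+1)$ in Lemma 3.3, and the term $3(K+1)$ in (2) becomes $(2K+1)\ln(c+1)+2$.

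The remaining logarithm in (2) cannot be removed in general, even for a single hyperplane, from a bound that covers every consistent large-margin classifier [7]. We have not tried to optimize the constants.
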